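# Sharp Worst-Case Rates for Inferring Global Exponential Stability from Lie-bracket Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global uniform exponential stability is shown to pass from a Lie-bracket system of any order to the underlying input-affine system, with arbitrarily small loss in overshoot and decay rate at high dither frequency $\omega$. The vector fields and finitely many of their derivatives are assumed to be bounded by a multiple of $\|x\|$, divergent resonances are excluded, and the Lie-bracket system satisfies a one-sided Osgood condition. No concave modulus outside the Osgood class suffices. For globally Lipschitz Lie-bracket systems, we bound the loss in the rate by an explicit term of order $1/\ln\omega$ and give a sufficient frequency. For dither amplitudes $\omega^{1-1/N}$, examples attain the leading term of this loss and, for small decay rates, of the logarithm of this frequency. One example answers a question of Weber, Gharesifard and Ebenbauer in the negative.

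## I. Introduction

We study the input-affine system

$$\dot x=f_0(t,x)+\sum_{i=1}^l\omega^{p_i}f_i(t,x)\,u_i(\omega t),\tag{S}$$

where $x\in\mathbb R^n$, $p_i\in(0,1)$, and the dithers $u_i$ are periodic. Under suitable conditions, its solutions converge as $\omega\to\infty$ to those of a *Lie-bracket system*

$$\dot{\bar x}=F(t,\bar x).\tag{LBS}$$

If only brackets of length two contribute, then

$$F=f_0+\sum_{\substack{i<j\\p_i+p_j=1}}\gamma_{ij}[f_i,f_j],\qquad \gamma_{ij}=\frac1{2\pi}\int_0^{2\pi}\!\!\int_0^su_j(s)u_i(\tau)\,d\tau\,ds.\tag{1}$$

We say that a system *satisfies* $E(\alpha,\beta)$ if all its solutions obey

$$\|x(t)\|\le\alpha\, e^{-\beta(t-t_0)}\|x(t_0)\|\qquad\text{for all }t_0\in\mathbb R,\ t\ge t_0 .$$

Global uniform exponential stability (GUES) means that this holds with some overshoot $\alpha\ge1$ and some rate $\beta>0$. Our aim is to determine how much of an estimate $E(\bar\alpha,\bar\beta)$ for (LBS) is inherited by (S).

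Convergence on finite intervals to systems with iterated brackets goes back to [3], [4]. In extremum seeking, such convergence yields semi-global practical stability [2]. Recent extensions treat higher orders [5] and nonsmooth fields [6], again with practical stability, and [7] obtains global practical stability. Exponential convergence is known for homogeneous feedback designs using brackets of any length [8], for particular extremum seeking schemes [9], [10], and in first-order averaging [11]. For singular perturbations, the rate is known to approach that of the reduced system [12]. Converse Lyapunov theorems that keep track of rates are given in [13], [14].

The closest result is due to Weber, Gharesifard and Ebenbauer [1, Theorem 2]. They transfer GUES from (1) to (S), assuming that the fields, their Lie derivatives up to order two, and certain time derivatives are globally Lipschitz and vanish at the origin. For $\bar\alpha>1$, their constants bring $\beta$ close to $\bar\beta$ only as $\alpha\to\infty$. They ask whether the bound can be tightened to the rate $\bar\beta$ in general.

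We improve this theorem in two ways. First, we prove the transfer for brackets of any length, with $(\alpha,\beta)$ arbitrarily close to $(\bar\alpha,\bar\beta)$. Besides the absence of divergent resonances and mild local regularity, we need linear growth bounds and a one-sided Osgood condition on the single field $F$. The Osgood condition is optimal among concave moduli.

Second, if $F$ is globally Lipschitz, we obtain $\alpha\to\bar\alpha$ together with

$$\beta=\bar\beta-\frac{\Gamma\ln\bar\alpha+o(1)}{p^\star\ln\omega}\qquad(\omega\to\infty).\tag{2}$$

Here $\Gamma$ is explicit in $\bar\beta$ and the one-sided Lipschitz constants of $F$, and $p^\star$ depends only on the powers $p_i$. For the standard powers $p_i=1-1/N$, $N\ge2$, the constant in (2) cannot be improved. For $N=2$ it is attained by a scalar system that meets all assumptions of [1], so the question asked there has a negative answer. We know of no earlier matching bounds for this problem.

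## II. Main Results

Solutions are understood in the sense of Carathéodory and need not be unique. The norm is Euclidean, and $\langle u\rangle$ denotes the mean of a periodic function $u$.

**Assumption 1 (Dithers).** Each $u_i$ is measurable and $2\pi$-periodic, with $|u_i|\le1$ and $\langle u_i\rangle=0$.

Higher-order terms are indexed by nonempty words $w=i_1\cdots i_k$ in the letters $1,\dots,l$. Such a word has weight $|w|=\sum_{m=1}^k(1-p_{i_m})$. Let $\mathcal W$ be the finite set of words of weight at most one. Starting from $f_1,\dots,f_l$, define

$$f_{wj}=(\partial_xf_w)f_j\quad(1\le j\le l),\qquad f_{w0}=\partial_tf_w+(\partial_xf_w)f_0.\tag{3}$$

**Assumption 2 (Growth of the vector fields).** For $w\in\mathcal W$, the field $f_w$ is locally Lipschitz in $(t,x)$ on $\{x\ne0\}$, and (3) is understood almost everywhere. The fields $f_0$, $f_w$ and $f_{wj}$, for $w\in\mathcal W$ and $0\le j\le l$, are continuous on $\mathbb R\times\mathbb R^n$ and have norm at most $L\|x\|$ for some $L\ge1$.

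No global Lipschitz bound is imposed here. Next, put $U_\emptyset=1$ and define recursively numbers $c_{wj}$ and periodic functions $U_{wj}$ by

$$c_{wj}=\langle U_wu_j\rangle,\qquad U_{wj}'=c_{wj}-U_wu_j,\qquad\langle U_{wj}\rangle=0.\tag{4}$$

**Assumption 3 (No divergent resonance).** For every $s<1$, we have $\sum_{|w|=s}c_wf_w=0$.

These sums would enter the averaged dynamics with the unbounded factors $\omega^{1-s}$. The Lie-bracket system is given by the terms of weight one:

$$F=f_0+\sum_{|w|=1}c_wf_w.\tag{5}$$

We keep it in this expanded form. Since $c_i=c_{ii}=0$ and $c_{ji}=-c_{ij}=\gamma_{ij}$, and since $[f_i,f_j]=f_{ji}-f_{ij}$, the words of length at most two give (1). We also set

$$p^\star=\min_{|w|>1}(|w|-1),\qquad C=(l+1)L\Big(1+\sum_{w\in\mathcal W}\|U_w\|_\infty\Big).$$

Words that repeat one letter show that $0<p^\star\le\min_i(1-p_i)$. If all $p_i=1-1/N$ for an integer $N\ge 2$, then $p^\star=1/N$.

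A *modulus* is a continuous, concave, nondecreasing function $\kappa$ on $[0,\infty)$ with $\kappa(0)=0$ and $\kappa>0$ elsewhere.

**Assumption 4 (One-sided Osgood condition).** There is a modulus $\kappa$ with $\int_0^1ds/\kappa(s)=\infty$ such that, for all $t$, all $R>0$ and all $\|x\|,\|z\|\le R$,

$$(x-z)^\top\big(F(t,x)-F(t,z)\big)\le R\,\|x-z\|\,\kappa\big(\|x-z\|/R\big).\tag{6}$$

A linear $\kappa$ gives the one-sided Lipschitz condition. If all $p_i<2/3$, the words in $\mathcal W$ have length at most two. In that case the assumptions of [1] imply Assumptions 1–4, and $F$ is globally Lipschitz. For larger powers, (1) must in general be replaced by (5), as Example D shows.

We begin with an error bound relative to the initial state, of the form introduced in [1, Theorem 1].

**Theorem 1 (Relative trajectory approximation).** *Let Assumptions 1–4 hold, and let $t_f,D>0$. There is an $\omega^\star$ such that, for all $\omega>\omega^\star$, $t_0\in\mathbb R$ and $x_0\in\mathbb R^n$, all solutions of (S) and (LBS) with $x(t_0)=\bar x(t_0)=x_0$ satisfy*

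$$\|x(t)-\bar x(t)\|\le D\|x_0\|\qquad\text{for }t\in[t_0,t_0+t_f].$$

The proofs of all results in this section are given in Appendix B. Restarting Theorem 1 on successive intervals gives the stability result.

**Theorem 2 (Transfer of exponential stability).** *Let Assumptions 1–4 hold.*

*(a) Suppose that (LBS) satisfies $E(\bar\alpha,\bar\beta)$ with $\bar\beta>0$. For all $\alpha>\bar\alpha$ and $\beta<\bar\beta$, there is an $\omega^\star$ such that (S) satisfies $E(\alpha,\beta)$ for every $\omega>\omega^\star$.*

*(b) If (S) satisfies $E(\alpha,\beta)$ for an unbounded set of frequencies, then (LBS) satisfies $E(\alpha,\beta)$.*

For Lipschitz $F$, the loss in part (a) can be quantified.

**Theorem 3 (Decay rate and sufficient frequency).** *Let Assumptions 1–3 hold, and let (LBS) satisfy $E(\bar\alpha,\bar\beta)$ with $\bar\beta>0$. Suppose that $F$ is globally $L_F$-Lipschitz in $x$, and let $\lambda_+,\lambda_->0$ be such that, for all $t,x,z$,*

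$$-(\lambda_-+\bar\beta)\|x-z\|^2\le(x-z)^\top\big(F(t,x)-F(t,z)\big)\le(\lambda_+-\bar\beta)\|x-z\|^2.\tag{7}$$

*Put*

$$\Gamma=\frac{\lambda_+\lambda_-}{\lambda_++\lambda_-},\qquad K=\frac{4C(1+L_F)\bar\alpha}{\min\{\lambda_+,\lambda_-\}},\qquad q_\omega=\frac{\omega^{p^\star}+C}{\omega^{p^\star}-C}.$$

*If $\delta\in(0,1)$ and $\omega^{p^\star}>\max\{2C,K/\delta\}$, then (S) satisfies $E(\alpha,\beta)$ with*

$$\alpha=\frac{q_\omega\bar\alpha}{1-\delta},\qquad\beta=\bar\beta-\Gamma\,\frac{\ln\big(\bar\alpha/(1-\delta)\big)}{\ln(\delta\omega^{p^\star}/K)}.\tag{8}$$

*In particular, $\delta=1/\ln\omega$ gives $\alpha\to\bar\alpha$ and (2). Moreover, (S) is GUES whenever*

$$\omega^{p^\star}>\max\big\{2C,\ eK(1+\Gamma/\bar\beta)\,\bar\alpha^{\Gamma/\bar\beta}\big\}.\tag{9}$$

If $L_F>\bar\beta$, one may take $\lambda_\pm=L_F\pm\bar\beta$, which gives $\Gamma=(L_F^2-\bar\beta^2)/(2L_F)$.

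The proof compares (S) with a solution of (LBS) started *inside* each time interval. The error then grows at rate $\lambda_+$ forward in time and at rate $\lambda_-$ backward in time, and the two admissible horizons add up. This is the origin of $1/\Gamma=1/\lambda_++1/\lambda_-$. The next result shows that this constant is exact.

**Theorem 4 (Optimality of the rate).** *Fix $\bar\alpha>1$ and $\lambda_\pm>0$. There are constants $B>0$, $\omega_0\ge1$ and, for each $\bar\beta>0$, a system (S) satisfying the hypotheses of Theorem 3 with the data $\bar\alpha,\bar\beta,\lambda_\pm$, such that for every $\omega\ge\omega_0$ every nonzero solution obeys*

$$\limsup_{t\to\infty}\frac{\ln\|x(t)\|}t\ge-\bar\beta+\frac{\Gamma\ln\bar\alpha}{p^\star\ln\omega+B}.\tag{10}$$

*The constants $C$ and $L_F$ can be chosen independently of $\bar\beta\in(0,1]$. The systems can be taken to be of either of the following types:*

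*(a) scalar, with all $p_i=1/2$ and time-varying fields that satisfy all assumptions of [1];*

*(b) planar, with time-invariant Lipschitz fields, $l=1$ and $p_1=1-1/N$, for any prescribed integer $N\ge2$.*

For these systems, the rate $\bar\beta$ fails at every large frequency, whatever overshoot is allowed. Theorem 4 also determines the exponent in (9). Let $\omega_c$ be the infimum of the frequencies above which (S) is always GUES. By (10), all nonzero solutions are unbounded if $\omega\ge\omega_0$ and $\omega^{p^\star}<e^{-B}\bar\alpha^{\Gamma/\bar\beta}$. Together with (9), this gives for these systems

$$\ln\omega_c=\frac{\Gamma\ln\bar\alpha}{p^\star\bar\beta}+O\Big(\ln\frac1{\bar\beta}\Big)\qquad(\bar\beta\to0).\tag{11}$$

The divergence of the integral in Assumption 4 is also needed.

**Theorem 5 (Optimality of the Osgood condition).** *Let $\kappa$ be a modulus with $\int_0^1ds/\kappa(s)<\infty$. There is a planar system with time-invariant, locally Lipschitz fields that satisfies Assumptions 1–3 and (6), such that (LBS) is GUES while (S) has unbounded solutions for every $\omega\ge1$.*

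Finally, a standard converse Lyapunov argument, in the spirit of [13], identifies two cases in which the loss is only algebraic.

**Lemma 1 (Algebraic loss).** *Under the hypotheses of Theorem 3, suppose that $\bar\alpha=1$, or that all differences of solutions of (LBS) obey the estimate $E(\bar\alpha,\bar\beta)$, as they do for linear $F$. Then, for $\omega^{p^\star}\ge2C$, system (S) satisfies*

$$E\big(q_\omega\bar\alpha,\ \bar\beta-2C(1+L_F)\bar\alpha\,\omega^{-p^\star}\big).$$

## III. Examples

Examples A–C are the systems behind Theorems 4 and 5. Throughout, $A=\ln\bar\alpha$, and all fields are set to zero at $x=0$. The stated properties are proved in Appendix B.

### Example A: A scalar ratchet

**System dynamics.** Take the continuous piecewise linear function on $[1,\bar\alpha^2]$ that vanishes at $1,\bar\alpha,\bar\alpha^2$ and has successive slopes $\lambda_+,-\lambda_-,\lambda_+$. Round off its two corners with a narrow even mollifier, and call the result $H$. Then $h(\rho)=e^{-\rho}H(e^\rho)$ extends from $[0,2A]$ to a smooth $2A$-periodic function. It vanishes on $A\mathbb Z$, is positive on $(0,A)$, and satisfies

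$$h'(0)=\lambda_+,\qquad h'(A)=-\lambda_-,\qquad-\lambda_-\le h+h'\le\lambda_+.\tag{12}$$

Next, build a smooth signal $\sigma:\mathbb R\to[0,1]$, with $\sigma=0$ for $t\le0$, from consecutive *slots*. In a slot of integer length $m\ge2$, the signal stays at $0$ or $1$ for time $m-1$. It then moves to the other value along a fixed smooth profile. The slots are grouped in stages. Stage $k$ begins at time $s_k$, with $s_1=0$, and consists of $n_k=k(1+s_k)$ slots of length $m_k$. Every integer $m\ge2$ occurs infinitely often among the $m_k$.

With $\rho=\ln|x|+\bar\beta t$ and $p_i=1/2$, set

$$\begin{aligned}
a(t,\rho)&=(1-\sigma(t))\,h(\rho)+\sigma(t)\,h(\rho-A),\\
f_0&=x\,\big(a(t,\rho)-1-\bar\beta\big),\\
(f_1,f_2,f_3,f_4)&=x\,(\cos\rho,\ \sin\rho,\ \cos2\rho,\ \sin2\rho),\\
(u_1,u_2,u_3,u_4)&=(\cos s,\ \sin s,\ \cos2s,\ \sin2s).
\end{aligned}$$

The input fields are logarithmic oscillations as in [1], [9], with a second harmonic added.

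**Observations.** Under (LBS), the levels $\rho\in A\mathbb Z$ cannot be crossed, which limits the overshoot to $\bar\alpha$. Under (S), the two harmonics create a drift $\frac34\omega^{-1/2}$ that carries $\rho$ across these levels. The state can thus gain the factor $\bar\alpha$ again and again, each time within a period of order $\ln\omega$. The switching of $a$ follows the idea of flashing ratchets [15].

### Examples B and C: Planar systems with time-invariant fields

**System dynamics.** Let $(r,\theta)$ be polar coordinates, let $J$ be the rotation by $\pi/2$, and let $d(\theta)=\operatorname{dist}(\theta,2\pi\mathbb Z)$. Consider

$$\dot x=(g-\bar\beta)x+hJx+\omega^{p_1}Jx\cos\omega t.\tag{13}$$

In Example B, $p_1=1-1/N$ and

$$h=\min\{\lambda_+\theta,\ h_0,\ \lambda_-(2\pi-\theta)\},\qquad g=A\chi(\theta)h\qquad(0\le\theta\le2\pi).$$

Here $h_0>0$ is small, and $\chi\ge0$ is smooth, has integral one and is supported in $[\pi/2,3\pi/2]$. All three functions are extended periodically.

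In Example C, $p_1=1/2$ and

$$g=h=\tfrac1{12}\min\{\kappa(d(\theta)),\ r\,d(\theta)\}.$$

**Observations.** The ray $\theta=0$ is invariant for (LBS), but the dither pushes solutions of (S) through it. In Example B, a revolution takes time $O(\ln\omega)$. In Example C, far from the origin, this time is bounded independently of $\omega$.

### Example D: A resonance of length three

**System dynamics.** Let $p_1=p_2=2/3$, $u_1=\cos s$, $u_2=\cos2s$, $f_0=-x/4$ and $f_i=M_ix$, where

$$M_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad M_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

**Observations.** All $\gamma_{ij}$ vanish. Hence the assumptions of [1] hold, and (1) is the stable field $-x/4$. However, (5) equals $-x/4-M_2x/2$, which has the eigenvalue $1/4$. By Theorem 2(b), no estimate $E(\alpha,\beta)$ with $\beta>0$ holds for all large $\omega$. The statement of [1, Theorem 2] therefore needs an additional restriction, such as $p_i<2/3$.

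## IV. Discussion and Outlook

Theorem 2 uses the restarting argument of [1]. Its wider scope comes from the expansion in Lemma 2 below, which replaces global Lipschitz bounds on Lie derivatives by growth bounds and works at every order. Under Assumptions 1–4, GUES of (LBS) is equivalent to GUES of (S) with constants uniform in large $\omega$.

The sufficient value of $\omega^{p^\star}$ in [1] contains the factor $e^{2\pi l^2Lt_f}$, where $L$ is the common Lipschitz constant used there and $t_f>\ln\bar\alpha/\bar\beta$. In (9), the coefficient $2\pi l^2L$ is replaced by $\Gamma$, and (11) shows that no smaller coefficient is valid in general. Thus the exponential dependence on $1/\bar\beta$ cannot be removed. The example simulated in [1] has a linear Lie-bracket system, a case in which Lemma 1 gives a threshold polynomial in $1/\bar\beta$.

Three points are not settled here. Optimality of $p^\star$ is proved only for the powers $1-1/N$. The two frequency bounds behind (11) differ by a factor polynomial in $1/\bar\beta$. Finally, Example A is time-varying and Example B is only Lipschitz, so time-invariant fields that are smooth on all of $\mathbb R^n$ may admit better bounds.

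## References

[1] M. Weber, B. Gharesifard and C. Ebenbauer, "Inferring global exponential stability properties using Lie-bracket approximations (extended version)," arXiv:2409.03871, 2024.

[2] H.-B. Dürr, M. S. Stanković, C. Ebenbauer and K. H. Johansson, "Lie bracket approximation of extremum seeking systems," *Automatica*, vol. 49, 2013.

[3] J. Kurzweil and J. Jarník, "Iterated Lie brackets in limit processes in ordinary differential equations," *Results in Mathematics*, vol. 14, 1988.

[4] W. Liu, "Averaging theorems for highly oscillatory differential equations and iterated Lie brackets," *SIAM J. Control Optim.*, vol. 35, 1997.

[5] S. Pokhrel and S. A. Eisa, "Higher-order Lie bracket approximation and averaging of control-affine systems with application to extremum seeking," *Automatica*, 2026; arXiv:2310.07092.

[6] H. Abdelfattah, S. A. Eisa and P. Stechlinski, "Nonsmooth higher-order averaging theory with application to extremum seeking optimization and control," arXiv:2606.00969, 2026.

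[7] M. Abdelgalil and J. Poveda, "Initialization-free Lie-bracket extremum seeking in $\mathbb R^n$," arXiv:2401.11319, 2024.

[8] P. Morin, J.-B. Pomet and C. Samson, "Design of homogeneous time-varying stabilizing control laws for driftless controllable systems via oscillatory approximation of Lie brackets in closed loop," *SIAM J. Control Optim.*, vol. 38, 1999.

[9] R. Suttner and S. Dashkovskiy, "Exponential stability for extremum seeking control systems," *IFAC-PapersOnLine*, vol. 50, 2017.

[10] V. Grushkovskaya and S. A. Eisa, "Extremum seeking with exponential convergence via high-order Lie bracket approximations," arXiv:2605.23029, 2026.

[11] D. Aeyels and J. Peuteman, "On exponential stability of nonlinear time-varying differential equations," *Automatica*, vol. 35, 1999.

[12] M. Corless and L. Glielmo, "On the exponential stability of singularly perturbed systems," *SIAM J. Control Optim.*, vol. 30, 1992.

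[13] M. Corless and L. Glielmo, "New converse Lyapunov theorems and related results on exponential stability," *Math. Control Signals Systems*, vol. 11, 1998.

[14] D. S. Jagt and M. M. Peet, "Lyapunov functions can exactly quantify rate performance of nonlinear differential equations," arXiv:2601.01538, 2026.

[15] P. Reimann, "Brownian motors: noisy transport far from equilibrium," *Physics Reports*, vol. 361, 2002.

## Appendix A: Auxiliary Results

For fixed $\omega$, Assumptions 1 and 2 bound the right-hand sides of (S) and (LBS) by a multiple of $\|x\|$. Hence solutions exist and extend to all of $\mathbb R$, and a solution that vanishes once vanishes identically.

The first lemma is a form of the repeated integration by parts in [3], [4], with all errors measured relative to $\|x\|$. A global second-order transformation of this kind appears in [7].

**Lemma 2 (Expansion of arbitrary order).** *Let Assumptions 1–3 hold, let $\omega\ge1$, and put $\varepsilon=\omega^{-p^\star}$. Then $\|F(t,x)\|\le C\|x\|$. For every solution $x$ of (S), the function*

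$$y(t)=x(t)+\sum_{w\in\mathcal W}\omega^{-|w|}U_w(\omega t)f_w(t,x(t))$$

*is locally absolutely continuous and satisfies*

$$\|y-x\|\le C\varepsilon\|x\|,\qquad\|\dot y-F(t,x)\|\le C\varepsilon\|x\|\quad\text{a.e.}\tag{14}$$

*If moreover $C\varepsilon\le1/2$ and $F$ is $L_F$-Lipschitz in $x$, then, with $\Delta=2C(1+L_F)\varepsilon$,*

$$\|\dot y-F(t,y)\|\le\Delta\|y\|\quad\text{a.e.}\tag{15}$$

**Lemma 3 (Comparison from an interior time).** *Let $F$ be as in Theorem 3, and let $y$ be locally absolutely continuous and satisfy (15). Suppose that $\ell>0$ and $\delta\in(0,1)$ satisfy $2\bar\alpha\Delta e^\ell\le\delta\min\{\lambda_+,\lambda_-\}$. Then*

$$\|y(t)\|\le\frac{\bar\alpha}{1-\delta}\,e^{-\bar\beta(t-s)}\|y(s)\|\qquad\text{whenever }0\le t-s\le\ell/\Gamma.$$

**Lemma 4 (Crossing time).** *Let $\omega\ge1$ and $\varepsilon,c_0>0$. Suppose that a $C^1$ function $\eta$ satisfies $|\eta|\le2\varepsilon$ and $\dot\eta\ge c_0|\eta+\varepsilon\sin\omega t|$ on an interval of length $\tau$. Then $\tau\le17+8/c_0$.*

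## Appendix B: Proofs

### 1. Proofs of Main Results

Theorems 4 and 5 are proved with the examples in part 3.

**Proof of Theorem 1.** We may assume that $x_0\ne0$ and $C\varepsilon\le1/2$. By (14), we have $\|x\|\le2\|y\|$, $\|y(t_0)\|\le\frac32\|x_0\|$ and $\|\dot y\|\le4C\|y\|$. Thus $x$, $y$ and $\bar x$ are bounded on $[t_0,t_0+t_f]$ by

$$R=3e^{4Ct_f}\|x_0\|.$$

Put $v=\|y-\bar x\|/R$ and $\tilde v=\|x-\bar x\|/R$. Both lie in $[0,2]$. Moreover, $|v-\tilde v|\le C\varepsilon$ and $v(t_0)\le C\varepsilon$. Suppressing the time argument, write

$$\begin{aligned}(y-\bar x)^\top(\dot y-F(\bar x))={}&(x-\bar x)^\top(F(x)-F(\bar x))+(y-x)^\top(F(x)-F(\bar x))\\&+(y-\bar x)^\top(\dot y-F(x)).\end{aligned}$$

By (6) and (14), almost everywhere,

$$\tfrac{d}{dt}\tfrac12v^2\le\tilde v\kappa(\tilde v)+2C^2\varepsilon+2C\varepsilon\le v\kappa(v)+b_\varepsilon .$$

Here $b_\varepsilon>0$ depends only on $\varepsilon$, $C$ and $\kappa$. It tends to zero with $\varepsilon$, because $s\kappa(s)$ is uniformly continuous on $[0,2]$. Dividing by $v\kappa(v)+b_\varepsilon$ and integrating gives

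$$\int_{C\varepsilon}^{v(t)}\frac{s\,ds}{s\kappa(s)+b_\varepsilon}\le t_f .$$

Let $v_*=De^{-4Ct_f}/3$. By Fatou's lemma and Assumption 4, the same integral with upper limit $v_*$ tends to infinity as $\varepsilon\to0$. Hence $v(t)<v_*$ for all $\varepsilon$ below a threshold that does not depend on $t_0$, $x_0$ or the solutions.

The same argument applies with $v_*/2$ in place of $v_*$. If also $C\varepsilon\le v_*/2$, then $\tilde v\le v_*$, which is the claim. ∎

**Proof of Theorem 2.** We first record the restarting step. Suppose that a function $y$ satisfies, for some $a\ge1$,

$$\|y(t)\|\le a\,e^{-\bar\beta(t-s)}\|y(s)\|\qquad\text{whenever }0\le t-s\le t_f.\tag{16}$$

Splitting $[t_0,t]$ into at most $1+(t-t_0)/t_f$ intervals of length at most $t_f$ yields

$$\|y(t)\|\le a\,e^{-(\bar\beta-(\ln a)/t_f)(t-t_0)}\|y(t_0)\|\qquad\text{for all }t\ge t_0.\tag{17}$$

For (a), apply Theorem 1 with $t_f=\ln\alpha/(\bar\beta-\beta)$ and $D=(\alpha-\bar\alpha)e^{-\bar\beta t_f}$. For large $\omega$, every solution of (S) satisfies (16) with $a=\alpha$. Then (17) is $E(\alpha,\beta)$.

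For (b), fix a solution $\bar x$, times $t>t_0$, and $D>0$. Theorem 1, at a large frequency from the given set, gives

$$\|\bar x(t)\|\le(\alpha e^{-\beta(t-t_0)}+D)\|\bar x(t_0)\|.$$

Let $D\to0$. ∎

**Proof of Theorem 3.** Take $y$ and $\Delta$ from Lemma 2, and put $\ell=\ln(\delta\omega^{p^\star}/K)>0$. The definition of $K$ gives $2\bar\alpha\Delta e^\ell=\delta\min\{\lambda_+,\lambda_-\}$. By Lemma 3, $y$ satisfies (16) with $a=\bar\alpha/(1-\delta)$ and $t_f=\ell/\Gamma$. By (14),

$$(1-C\varepsilon)\|x\|\le\|y\|\le(1+C\varepsilon)\|x\|.$$

Passing from $y$ to $x$ in (17) therefore costs the factor $q_\omega$. This proves (8), and (2) follows.

The rate in (8) is positive exactly when

$$\omega^{p^\star}>\frac K\delta\Big(\frac{\bar\alpha}{1-\delta}\Big)^{\Gamma/\bar\beta}.$$

Choose $\delta=\bar\beta/(\Gamma+\bar\beta)$. Then $1/\delta=1+\Gamma/\bar\beta$ and $(1-\delta)^{-\Gamma/\bar\beta}=(1+\bar\beta/\Gamma)^{\Gamma/\bar\beta}\le e$. Hence (9) suffices. ∎

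**Proof of Lemma 1.** Let $\bar x(\cdot\,;t,x)$ be the solution of (LBS) through $x$ at time $t$, and put

$$V(t,x)=\sup_{\tau\ge t}e^{\bar\beta(\tau-t)}\|\bar x(\tau;t,x)\|.$$

Then $\|x\|\le V\le\bar\alpha\|x\|$, and $e^{\bar\beta t}V$ is nonincreasing along (LBS). Under either hypothesis, $V$ is $\bar\alpha$-Lipschitz in $x$. By (15) and Grönwall's inequality,

$$\|y(s+\tau)-\bar x(s+\tau;s,y(s))\|\le\Delta\tau e^{(L_F+\Delta)\tau}\|y(s)\|.$$

Consequently,

$$V(s+\tau,y(s+\tau))\le\big(e^{-\bar\beta\tau}+\bar\alpha\Delta\tau e^{(L_F+\Delta)\tau}\big)V(s,y(s)).$$

Multiply these estimates over a uniform partition of $[t_0,t]$, and let the mesh tend to zero. It follows that $y$ obeys $E(\bar\alpha,\bar\beta-\bar\alpha\Delta)$. Passing to $x$ costs the factor $q_\omega$. ∎

### 2. Proofs of Auxiliary Results

**Proof of Lemma 2.** Every word of weight one has the form $wj$ with $w\in\mathcal W$, and $|c_{wj}|\le\|U_w\|_\infty$. This gives the bound on $F$.

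Along a nonzero solution of (S), we claim that for $w\in\mathcal W$,

$$\tfrac{d}{dt}f_w(t,x(t))=f_{w0}+\sum_{j=1}^l\omega^{p_j}u_j(\omega t)f_{wj}\quad\text{a.e.}\tag{18}$$

To justify this under Assumption 2, write $\xi=(t,x)$, $X_0=(1,f_0)$, and $X_j=(0,f_j)$ for $j\ge1$. For a sequence of mollifiers $\varphi_k$,

$$D(f_w*\varphi_k)(\xi)X_j(\xi)-(f_{wj}*\varphi_k)(\xi)=\int\varphi_k(\xi-\xi')\,Df_w(\xi')\big(X_j(\xi)-X_j(\xi')\big)\,d\xi'.$$

The right-hand side tends to zero locally uniformly on $\{x\neq0\}$, since $Df_w$ is locally bounded and $X_j$ is continuous. As $f_{wj}$ is continuous, the integrated chain rule for $f_w*\varphi_k$ passes to the limit and gives (18).

Now differentiate $y$, using (18) and $p_j-|w|=1-|wj|$. Write a word of $\mathcal W$ as $wj$, with $w$ possibly empty. By (4), the field $f_{wj}$ receives the total coefficient

$$\omega^{1-|wj|}(U_{wj}'+U_wu_j)=\omega^{1-|wj|}c_{wj}.$$

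Therefore

$$\dot y=f_0+\sum_{w\in\mathcal W}\omega^{1-|w|}c_wf_w+\sum_{w\in\mathcal W}U_w\Big(\omega^{-|w|}f_{w0}+\sum_{j\ge1:\ |wj|>1}\omega^{1-|wj|}u_jf_{wj}\Big).$$

By Assumption 3, the first two terms add up to $F(t,x)$. Every power of $\omega$ in the last term, and in the definition of $y$, is at most $\varepsilon$. Assumption 2 now gives (14). Finally, (15) follows from (14) and $\|x\|\le2\|y\|$. ∎

**Proof of Lemma 3.** Put $z=e^{\bar\beta t}y$ and $G(t,z)=\bar\beta z+e^{\bar\beta t}F(t,e^{-\bar\beta t}z)$. Then $\|\dot z-G(t,z)\|\le\Delta\|z\|$. By (7), the fields $G$ and $-G$ have one-sided Lipschitz constants $\lambda_+$ and $\lambda_-$, respectively. Every solution of $\dot\zeta=G(t,\zeta)$ satisfies $\|\zeta(t)\|\le\bar\alpha\|\zeta(s)\|$ for $t\ge s$.

Fix $s$. Let $I=[s,s+\ell/\Gamma]$, $M=\max_I\|z\|$ and $t_*=s+\ell/\lambda_-$. Choose $\zeta$ with $\zeta(t_*)=z(t_*)$.

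The part of $I$ after $t_*$ has length $\ell/\lambda_+$, so Grönwall's inequality gives $\|z-\zeta\|\le\Delta Me^\ell/\lambda_+$ there. The part before $t_*$ has length $\ell/\lambda_-$, and reversing time gives $\|z-\zeta\|\le\Delta Me^\ell/\lambda_-$ there. Hence $\|z-\zeta\|\le\delta M/(2\bar\alpha)$ on all of $I$. For $t\in I$, it follows that

$$\|z(t)\|\le\bar\alpha\Big(\|z(s)\|+\frac{\delta M}{2\bar\alpha}\Big)+\frac{\delta M}{2\bar\alpha}\le\bar\alpha\|z(s)\|+\delta M .$$

Thus $M\le\bar\alpha\|z(s)\|/(1-\delta)$. ∎

**Proof of Lemma 4.** The function $\eta$ is nondecreasing, with total variation at most $4\varepsilon$. Integration by parts over the interval gives $|\int\eta\sin\omega t\,dt|\le8\varepsilon$. Also $\int\sin^2\omega t\,dt\ge(\tau-1)/2$. Hence

$$\frac{4\varepsilon}{c_0}\ge\int|\eta+\varepsilon\sin\omega t|\,dt\ge\int(\eta+\varepsilon\sin\omega t)\sin\omega t\,dt\ge\varepsilon\,\frac{\tau-17}2 .\qquad∎$$

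### 3. Proofs of Example Results

**Proof of Theorem 4(a), using Example A.**

*Step 1: The hypotheses.* Consider the fields $x\,b(t,\rho)$ for which $b$ is smooth and bounded together with all its derivatives. Each is globally Lipschitz in $x$ and vanishes at zero. The class is closed under time and Lie derivatives, since

$$\partial_t(xb)=x(b_t+\bar\beta b_\rho),\qquad\partial_x(xb)\,x\tilde b=x(b+b_\rho)\tilde b .$$

Thus Assumptions 1–3 and the assumptions of [1] hold, with constants uniform in $\bar\beta\in(0,1]$.

For $i<j$, the nonzero coefficients are $\gamma_{12}=1/2$ and $\gamma_{34}=1/4$. Since $[f_1,f_2]=x$ and $[f_3,f_4]=2x$, we obtain $F=x(a-\bar\beta)$. Then $\partial_xF=a+a_\rho-\bar\beta$, and (12) gives (7).

Along (LBS), we have $\dot\rho=a(t,\rho)$, which vanishes on $A\mathbb Z$. By uniqueness, $\rho$ increases by at most $A$ over any time interval. This is $E(\bar\alpha,\bar\beta)$.

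*Step 2: The residual drift.* Put $\varepsilon=\omega^{-1/2}$, $\psi=\rho-\omega t$ and $\phi(\psi)=\cos\psi+\cos2\psi$. Then $\langle\phi\rangle=0$, $\langle\phi^2\rangle=1$ and $\langle\phi^3\rangle=3/4$. Along (S),

$$\dot\rho=a-1+\varepsilon^{-1}\phi,\qquad\dot\psi=-\varepsilon^{-2}+\varepsilon^{-1}\phi+a-1 .$$

These equations do not involve $\bar\beta$. Define

$$\begin{aligned}
P_1&=\sin\psi+\tfrac12\sin2\psi,\qquad P_2=\int_0^\psi(\phi^2-1),\\
P_3&=\int_0^\psi\big(\phi^3-\tfrac34+(a-2)\phi-a_\rho P_1\big),
\end{aligned}$$

where $(t,\rho)$ is held fixed in the last integral. The integrands have zero mean, so the $P_i$ and their first derivatives are bounded. For $\eta=\rho+\varepsilon P_1+\varepsilon^2P_2+\varepsilon^3P_3$, we compute

$$\begin{aligned}
\dot\eta&=a(t,\rho)+\varepsilon\big(\phi^3+(a-2)\phi-\partial_\psi P_3\big)+O(\varepsilon^2)\\
&=a(t,\rho)+\varepsilon a_\rho P_1+\tfrac34\varepsilon+O(\varepsilon^2)\\
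&=a(t,\eta)+\tfrac34\varepsilon+O(\varepsilon^2).
\end{aligned}$$

The remainders are uniform in $t$, in $\bar\beta$ and in the solution. Hence there is an $\omega_0\ge1$ such that

$$\dot\eta\ge a(t,\eta)+\varepsilon/2\qquad\text{for }\omega\ge\omega_0.\tag{19}$$

In particular, $\eta$ never crosses a level $jA$, $j\in\mathbb Z$, downward.

*Step 3: Counting crossings.* Suppose that $\sigma\in\{0,1\}$ and $j\equiv\sigma\pmod 2$. Then $a(t,\eta)=h(\eta-jA)$. By (19), the passage from $jA$ to $(j+1)A$ takes time at most

$$\tau_\varepsilon=\int_0^A\frac{ds}{h(s)+\varepsilon/2}\le\frac1\Gamma\ln\frac1\varepsilon+B_1,$$

with $B_1>0$ independent of $\varepsilon\le1$. Indeed, $h(s)=\lambda_+s+O(s^2)$ near $0$, so there the integrand differs from $1/(\lambda_+s+\varepsilon/2)$ by a uniformly bounded amount. The same holds near $A$ with $\lambda_-(A-s)$ in place of $\lambda_+s$. In between, $h$ is bounded away from zero.

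Let $m=\lceil\tau_\varepsilon\rceil+1$. Suppose that a slot of length $m$ begins with $\eta\ge jA$ and $j\equiv\sigma\pmod2$. Then it ends with $\eta\ge(j+1)A$ and $j+1\equiv\sigma\pmod2$.

Put $j_0=\lfloor\eta(0)/A\rfloor$. At the start of any stage, $\eta\ge j_0A$, and one of $j_0$, $j_0-1$ has the parity of $\sigma$. For each of the infinitely many stages with $m_k=m$, we therefore have

$$\eta(s_{k+1})\ge(j_0-1+n_k)A,\qquad s_{k+1}=s_k+n_km .$$

Since $s_k/n_k\to0$, this gives $\limsup_{t\to\infty}\eta(t)/t\ge A/m$. Finally, $\ln|x|=\eta-\bar\beta t+O(1)$ and $\ln(1/\varepsilon)=p^\star\ln\omega$. Thus (10) holds with $B=\Gamma(B_1+2)$. ∎

**Common properties of Examples B and C.** For (13) and a word $w$ of length $k$, we have $f_w=J^kx$ and $f_{w0}=J^kf_0$. By induction in (4), each $U_w$ is a polynomial in $\sin s$, and each $c_w$ is zero. Thus Assumptions 1–3 hold and $F=f_0$.

Let $\omega\ge1$, $\varepsilon=\omega^{p_1-1}=\omega^{-p^\star}$, and $\eta=\theta-\varepsilon\sin\omega t$. Along (S),

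$$\dot\eta=h\ge0,\qquad\tfrac d{dt}\ln r=g-\bar\beta.\tag{20}$$

Along (LBS), the same equations hold with $\theta$ in place of $\eta$.

We call the intervals $|\eta-2\pi j|\le2\varepsilon$ *crossing zones*. In such a zone, $d(\theta)=|\theta-2\pi j|$, since $3\varepsilon<\pi$. As long as $h\ge c_0d(\theta)$, Lemma 4 therefore bounds the time spent in each zone by $17+8/c_0$.

**Proof of Theorem 4(b), using Example B.** The field $F$ is globally Lipschitz, uniformly in $\bar\beta\in(0,1]$. In the polar frame, the symmetric part of the Jacobian of $F+\bar\beta x$ is almost everywhere

$$\begin{pmatrix}g&g'/2\\g'/2&g+h'\end{pmatrix}.$$

Outside the support of $\chi$, this is $\operatorname{diag}(0,h')$ with $h'\in[-\lambda_-,\lambda_+]$. On the support of $\chi$, we have $h=h_0$ if $h_0$ is small, and the matrix is $O(h_0)$. Thus (7) holds for a small $h_0$ independent of $\bar\beta$.

Along (LBS), $\theta$ cannot cross $2\pi\mathbb Z$, and $g=A\chi(\theta)\dot\theta$. Hence $\int g\,dt\le A$ over any time interval, which gives $E(\bar\alpha,\bar\beta)$.

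Now consider (S). We have $h\ge c_0d(\theta)$ with $c_0=\min\{\lambda_+,\lambda_-,h_0/\pi\}$. For $2\varepsilon\le\eta\le2\pi-2\varepsilon$, and likewise modulo $2\pi$,

$$\frac1{\dot\eta}\le\frac1{\lambda_+(\eta-\varepsilon)}+\frac1{h_0}+\frac1{\lambda_-(2\pi-\eta-\varepsilon)} .$$

Integrate this bound and add the time spent in the crossing zones. It follows that $\eta$ advances by $2\pi$ within time $\Gamma^{-1}(\ln(1/\varepsilon)+B_2)$, where $B_2>0$ is independent of $\omega$ and $\bar\beta$.

By (20),

$$\tfrac d{dt}(\ln r+\bar\beta t)=A\chi(\theta)\dot\eta\ge A\big(\chi(\eta)-\varepsilon\|\chi'\|_\infty\big)\dot\eta .$$

Each revolution thus increases $\ln r+\bar\beta t$ by at least $A(1-2\pi\varepsilon\|\chi'\|_\infty)$. For small $\varepsilon$, we conclude that

$$\limsup_{t\to\infty}\frac{\ln r}t\ge-\bar\beta+\frac{\Gamma A(1-2\pi\varepsilon\|\chi'\|_\infty)}{\ln(1/\varepsilon)+B_2}\ge-\bar\beta+\frac{\Gamma A}{\ln(1/\varepsilon)+B_2+1}.$$

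The last step uses $\varepsilon\ln(1/\varepsilon)\to0$. This is (10). ∎

**Proof of Theorem 5, using Example C.** Here $F=-\bar\beta x+(I+J)h(x)x$.

*Step 1: Regularity.* The function $k_r(d)=\min\{\kappa(d),rd\}$ is concave and nondecreasing, and vanishes at zero. Hence $|k_r(d)-k_r(d')|\le k_r(|d-d'|)$. For $r'\le r$ and $d\le\pi$, we also have

$$0\le k_r(d)-k_{r'}(d)\le\kappa(\pi)(r-r')/r .$$

Let $0<\|z\|\le\|x\|\le R$. The angle between $x$ and $z$ is at most $2\|x-z\|/\|z\|$. Changing first the radius and then the angle gives

$$12\,\|h(x)x-h(z)z\|\le2\kappa(\pi)\|x-z\|+\|z\|\,k_{\|z\|}\big(2\|x-z\|/\|z\|\big).$$

The last term is at most $2\|z\|\|x-z\|$, so $F$ is locally Lipschitz.

Put $s=\|x-z\|/R\le2$. By concavity of $\kappa$, the two terms on the right are at most $2\pi R\kappa(s)$ and $2R\kappa(s)$, respectively. We have $\|I+J\|=\sqrt2$ and $\sqrt2(2\pi+2)<12$, and the term $-\bar\beta x$ contributes nonpositively to (6). Hence (6) holds. The case $z=0$ follows by continuity.

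*Step 2: Stability of (LBS).* By uniqueness, $\theta$ cannot cross $2\pi\mathbb Z$. Since $\ln r-\theta+\bar\beta t$ is constant, (LBS) satisfies $E(e^{2\pi},\bar\beta)$.

*Step 3: Instability of (S).* Put $r_\varepsilon=\kappa(\varepsilon)/\varepsilon$ and $c_0=\kappa(\pi)/(12\pi)$. As long as $r\ge r_\varepsilon$, concavity gives $h\ge c_0d(\theta)$, and also $h=\kappa(d(\theta))/12$ when $d(\theta)\ge\varepsilon$. Outside the crossing zones, we then have $\dot\eta\ge\kappa(d(\eta)-\varepsilon)/12$.

An interval of length $2\pi$ meets at most two crossing zones. Thus, while $r\ge r_\varepsilon$, the variable $\eta$ advances by $2\pi$ within time

$$\tau=2\Big(17+\frac8{c_0}\Big)+24\int_0^\pi\frac{ds}{\kappa(s)}<\infty .$$

This number depends neither on $\omega$ nor on $\bar\beta$. Choose $\bar\beta=\pi/\tau$.

For any $\omega\ge1$, start with $r(t_0)\ge e^\pi r_\varepsilon$. By (20), $r\ge r_\varepsilon$ on $[t_0,t_0+\tau]$, and $\ln r-\eta+\bar\beta t$ is constant. Hence $r(t_0+\tau)\ge e^\pi r(t_0)$. Iterating shows that the solution is unbounded. ∎

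**Computation for Example D.** From (4), we find $U_1=-\sin s$, $U_2=-\frac12\sin2s$, and $c_{ij}=0$ for all $i,j$. The next step of the recursion gives

$$\begin{aligned}
U_{11}&=-\tfrac14\cos2s,&U_{12}&=\tfrac12\cos s-\tfrac16\cos3s,\\
U_{22}&=-\tfrac1{16}\cos4s,&U_{21}&=-\tfrac14\cos s-\tfrac1{12}\cos3s .
\end{aligned}$$

The nonzero coefficients of weight one are therefore $c_{112}=c_{211}=-\frac18$ and $c_{121}=\frac14$. Since $f_{ijm}=M_iM_jM_mx$, $M_1^2=I$ and $M_1M_2M_1=-M_2$, we obtain

$$F=-\tfrac14x-\tfrac18\big(M_1^2M_2-2M_1M_2M_1+M_2M_1^2\big)x=-\tfrac14x-\tfrac12M_2x .$$

All fields are linear, and all coefficients of weight below one vanish. Hence Assumptions 1–4 hold, and Theorem 2(b) applies. ∎
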